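# On Representative Samples for Mixtures of Equal Matrix Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many positive examples are needed to determine a strongly bounded equal matrix language whose Parikh set is known to be a union of at most $n$ *simple* sets, that is, linear sets with linearly independent periods. We show that (1) for the language $a_1^*\cdots a_k^*$, the number is $2^n$ if $k=1$, $2^{\Theta(n^3)}$ if $k=2$, and $2^{2^{\Theta(n)}}$ for each $k\ge 3$, (2) it falls to $2^{\Theta(n)}$ for every $k$ if the union is known to be disjoint, (3) the orders in (1) are also those of the number of questions which a learner must put to a teacher who answers inclusion questions. The case $k=1$ is the theorem of Crittenden and Vanden Eynden on arithmetic progressions, conjectured by Erdős. The other cases give its counterpart in every higher dimension.

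## 1 Introduction

In this paper, we study the number and the length of the positive examples which determine a mixture of *strongly bounded equal matrix languages*. The strings of such a language have the form $a_1^{x_1}\cdots a_k^{x_k}$, and their exponent vectors form a semilinear set.

Takada [14] showed that a linear set is learnable from positive examples. Its representative sample needs one string for the constant and one for each period. He also showed that unions of two linear sets are not learnable. That proof uses components with more and more periods, so it does not apply to unions of *simple* sets, whose periods are linearly independent. Yet every semilinear set is a union of simple sets, and the mixed concept of rectangles discussed in [14] is a union of two. We therefore ask what becomes of a representative sample when at most $n$ simple sets are mixed.

We call a finite subset of $L$ an *$n$-representative sample* if every such mixture which contains it contains $L$. We show that

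- a smallest $n$-representative sample of $a_1^*\cdots a_k^*$ has $2^n$ strings for one letter, $2^{\Theta(n^3)}$ strings for two letters, and $2^{2^{\Theta(n)}}$ strings for three or more letters,
- for unions of simple sets described by vectors of length at most $m$, the number and the length of the strings required in the worst case are both $(2^nm)^{\Theta(n^2)}$ for two letters, and both $(2m)^{2^{\Theta(n)}}$ for three or more.

The existence of these samples follows by the finite elasticity arguments of Wright [16] and Shinohara [12], which supply no estimate. For one letter, the answer is the theorem of Crittenden and Vanden Eynden [5]; a short proof is in [3]. Known bounds on an element which distinguishes two semilinear sets, such as those of Chistikov and Haase [4], depend on the numbers in both descriptions, whereas the numbers describing our unknown mixture are unrestricted. Gao, Simon and Zilles [7] study teaching sets for single linear sets. The query learners of Takada [15] and of González, Hermo and Lin [8] for unions can also ask whether a conjecture is contained in the target. We know of no earlier determination of the sample size for two or more letters.

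Section 2 gives the definitions. In Section 3, we quote the theorem of Crittenden and Vanden Eynden and derive three lemmas on unions of simple sets. Section 4 contains the upper and lower bounds, with the longest proof deferred to the Appendix. In Section 5, we show that the rapid growth disappears when the components are disjoint. In Section 6, we turn to learning with a teacher. Finally, in Section 7, we interpret the results for polygons: squares, rectangles and L-shapes exhibit the three rates of growth.

## 2 Preliminaries

Let $\Sigma=\{a_1,\dots,a_k\}$. A language is *strongly bounded* if it is a subset of $a_1^*\cdots a_k^*$. An *equal matrix grammar* (EMG) of order $k$ rewrites a $k$-tuple of nonterminals simultaneously, each by a right-linear rule. We write SBEML for a strongly bounded language generated by an EMG.

Let $\mathcal N$ denote the nonnegative integers and $\mathcal Z$ the integers. The unit vectors are $e_1,\dots,e_k$. The *length* $|x|$ of a vector is the sum of the absolute values of its coordinates. The Parikh mapping $\psi$ sends $a_1^{x_1}\cdots a_k^{x_k}$ to $(x_1,\dots,x_k)$, and so it preserves length.

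For $c\in\mathcal N^k$ and $P=\{u_1,\dots,u_r\}\subseteq\mathcal N^k$, let

$$Q(c,P)=\{c+t_1u_1+\cdots+t_ru_r\mid t_1,\dots,t_r\in\mathcal N\}.$$

This is the *linear* set with *constant* $c$ and *periods* $u_i$. A finite union of linear sets is *semilinear*.

**Theorem 2.1 (Siromoney [13])** *A strongly bounded language $L$ is an SBEML if and only if $\psi(L)$ is semilinear. Grammars and descriptions of semilinear sets can be effectively converted into each other.*

We therefore identify an SBEML with its Parikh set.

**Definition** $Q(c,P)$ is *simple* if $P$ is linearly independent. A set is *$n$-simple* if it is a union of at most $n$ simple sets, which we call its *components*. A finite disjoint union of simple sets is *semi-simple*.

Every semilinear set is semi-simple [6, 9], so the following definition applies to all of them.

**Definition** The *norm* of a semilinear set $L$ is the least $m\ge1$ such that $L$ is a finite union of simple sets whose constants and periods have length at most $m$. We write $L[N]$ for the set of elements of $L$ of length at most $N$.

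**Definition** A finite subset $T$ of $L\subseteq\mathcal N^k$ is an *$n$-representative sample* of $L$ if every $n$-simple subset of $\mathcal N^k$ which contains $T$ contains $L$.

This is Angluin's notion of a characteristic sample [2], taken relative to the $n$-simple sets.

*Remark* Lemma 4.5 of [14] asserts that a linear set $Q'$ which contains $c$ and all $c+u_i$ contains $Q(c,P)$. This is correct when $Q'\subseteq Q(c,P)$, which is the only case needed for the learnability theorem there. In general it fails, even for simple sets: $Q(0,\{(1,0),(1,1)\})$ contains $(1,0)$ and $(1,1)$ but not $(1,2)$. That a simple set can contain a finite part of a progression is one source of our lower bounds.

Let $Q(c,P)$ be simple, and let $\mathcal ZP$ be the group generated by $P$. Each point $x$ of the affine span of $Q(c,P)$ is uniquely written as $c+\sum t_iu_i$. We call the $t_i$ the *coefficients* of $x$. They are integers exactly when $x\in c+\mathcal ZP$, and nonnegative integers exactly when $x\in Q(c,P)$. In the latter case each coefficient is at most $|x|$.

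Throughout, $n\ge1$, and implied constants depend only on $k$.

## 3 Algebraic Properties

In this section, we locate short elements which an $n$-simple set omits. We start from the following theorem.

**Theorem 3.1 (Crittenden and Vanden Eynden [5])** *If a union of at most $n$ residue classes contains $2^n$ consecutive integers, then it contains all integers.*

The theorem remains true if some of the classes are single integers. To see that a given integer $z$ is covered, replace each singleton $\{a\}$ by the class of $a$ modulo a number greater than $|z-a|$. Thus the theorem holds for cosets of arbitrary subgroups of $\mathcal Z$.

**Lemma 3.2** *Let $U$ be $n$-simple and let $y,g_1,\dots,g_d\in\mathcal Z^k$. Suppose that $U$ contains*

$$B=\{y+t_1g_1+\cdots+t_dg_d\mid t_j\in\mathcal N,\ t_j<2^n\}.$$

*Then for every $p\in y+\mathcal Zg_1+\cdots+\mathcal Zg_d$, there is a component $Q(c,P)$ of $U$ such that*

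1. *$Q(c,P)$ meets $B$,*
2. *$p\in c+\mathcal ZP$, and*
3. *for each $j$, there is an integer $t_j$ with $1\le t_j\le2^n$ and $t_jg_j\in\mathcal ZP$.*

*Proof.* Define $\varphi(t)=y+\sum t_jg_j$ on $\mathcal Z^d$. For each component $Q(c,P)$ which meets $B$, the set $\varphi^{-1}(c+\mathcal ZP)$ is a coset of a subgroup of $\mathcal Z^d$. These cosets cover $\{0,\dots,2^n-1\}^d$. Applying Theorem 3.1 to lines in each coordinate direction in turn, we see that they cover $\mathcal Z^d$.

Choose a minimal subfamily which covers $\mathcal Z^d$, and a member $A$ of it which contains a preimage of $p$. The corresponding component satisfies 1 and 2. By minimality, some $z\in A$ lies in no other member. The other members do not cover the line $z+\mathcal Ze_j$, so by Theorem 3.1 they omit a point $z+t_je_j$ with $1\le t_j\le2^n$. This point lies in $A$, which gives 3. $\square$

Part 3 is a weak form of the index bound of Lettl and Sun [10] for irredundant covers by cosets.

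The next lemma treats a single progression in any dimension.

**Lemma 3.3** *Let $R=Q(x,\{w\})$ with $w\ne0$, and let $W=2^n|w|$. If an $n$-simple set $U$ does not contain $R$, then the shortest element $p$ of $R-U$ satisfies*

$$|p|<(|x|+W)(W+3)^n.$$

*Proof.* Let $y_0=x$, and let $y_{r+1}$ be the shortest element of $R$ of length at least $(|y_r|+W)(W+1)$. Then

$$|y_{r+1}|+W\le(|y_r|+W)(W+3).$$

If the lemma fails, then $|y_r|+W\le|p|$ for $r=0,\dots,n$. Each set $B_r=\{y_r+tw\mid0\le t<2^n\}$ then consists of elements shorter than $p$, and lies in $U$.

Apply Lemma 3.2 to $B_r$ and $p$. We obtain a component $Q_r=Q(c,P)$ which contains some $y\in B_r$, with $p\in c+\mathcal ZP$ and $tw\in\mathcal ZP$ for some $1\le t\le2^n$.

The coefficients of $y+sw$ are affine functions of $s$ whose slopes are multiples of $1/t$. At $s=0$ they lie between $0$ and $|y|$. At $p$ they are integers, and one of them is negative because $p\notin Q_r$. That coefficient has slope at most $-1/t$, so it is negative for all $s>2^n|y|$. Hence every element of $Q_r\cap R$ has length at most $|y|(W+1)<|y_{r+1}|$.

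Thus $Q_r$ meets $B_r$ and no later $B_{r'}$. The components $Q_0,\dots,Q_n$ are therefore distinct, a contradiction. $\square$

The last lemma assumes a bound on the description of $U$. It combines Lemma 3.2 with the usual polyhedral estimates [4, 11].

**Lemma 3.4** *For each $k$ there is $\gamma\ge2$ with the following property. Let $L\subseteq\mathcal N^k$ be simple and $U\subseteq\mathcal N^k$ be $n$-simple, with all constants and periods of length at most $N$, where $N\ge2$. If $L\not\subseteq U$, then $L-U$ has an element of length at most $2^nN^\gamma$.*

*Proof.* Write $L=Q(c_0,\{b_1,\dots,b_d\})$ and $\varphi(t)=c_0+\sum t_jb_j$. Let $p=\varphi(q)\in L-U$. Call a component $Q(c,P)$ of $U$ *compatible* if $p\in c+\mathcal ZP$.

For each compatible component, some coefficient of $p$ is negative. Cramer's rule gives an affine function $f$, defined by integers of size $N^{O(1)}$, which equals a fixed positive integer multiple of that coefficient on $c+\mathcal ZP$. Thus $f\ge0$ on the component, and $f(p)\le-1$.

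Let $\Pi$ be the real polyhedron defined by $t\ge0$ and all the inequalities $f(\varphi(t))\le-1$. It contains $q$. Its vertices, and suitable integer generators of the extreme rays of its recession cone, are given by determinants of order at most $d$. They therefore have length $N^{O(1)}$, whatever the number of inequalities.

By the decomposition theorem for polyhedra and Carathéodory's theorem [11],

$$q=v+\lambda_1g_1+\cdots+\lambda_rg_r,$$

where $v$ is a convex combination of vertices, $r\le d$, each $\lambda_j\ge0$, and the $g_j$ are among these generators. Then $q_0=q-\sum\lfloor\lambda_j\rfloor g_j$ is an integer point of $\Pi$ of length $N^{O(1)}$.

The set $B=\{\varphi(q_0+\sum t_jg_j)\mid t_j\in\mathcal N,\ t_j<2^n\}$ lies in $L$ and meets no compatible component. By parts 1 and 2 of Lemma 3.2, $B\not\subseteq U$. Its elements have length at most $2^nN^{O(1)}$. $\square$

## 4 Sizes of Representative Samples

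In this section, we first give upper bounds and then show that they cannot be improved, apart from constants in the exponents.

**Theorem 4.1** *There are positive integers $\gamma_2,\gamma_3,\dots$ for which the following holds. Put*

$$N_1(n,m)=2^nm,\qquad N_2(n,m)=(2^nm)^{\gamma_2n^2},\qquad N_k(n,m)=(2m)^{2^{\gamma_kn}}\quad(k\ge3).$$

*If $L\subseteq\mathcal N^k$ has norm at most $m$, then $L[N_k(n,m)]$ is an $n$-representative sample of $L$.*

*Proof.* A union of $n$-representative samples of finitely many sets is an $n$-representative sample of their union. So we may assume that $L$ is simple, with constant and periods of length at most $m$. Let $U$ be $n$-simple.

Let $k=1$. A singleton is its own sample, so let $L=Q(c_0,\{a\})$. Suppose that $U$ contains the set $B$ of the first $2^n$ elements of $L$, and let $p\in L-B$. Lemma 3.2 gives a component $Q(c,P)$ which meets $B$ and satisfies $p\in c+\mathcal ZP$. Since $p>c$ and $P$ has at most one element, $p\in Q(c,P)$.

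The proof for $k=2$ is in the Appendix.

Let $k\ge3$. With $\gamma$ as in Lemma 3.4, put $M_0=2m$ and $M_{j+1}=2^nM_j^\gamma$. The description of $U$ has at most $s=n(k+1)$ vectors. So for some $j\le s$, none of them has length in $(M_j,M_{j+1}]$.

Delete the periods longer than $M_j$, and the components whose constants are longer than $M_j$. The resulting set $U'\subseteq U$ is $n$-simple, and $U'[M_{j+1}]=U[M_{j+1}]$. If $U$ contains $L[M_{s+1}]$, then $U'$ contains $L[M_{j+1}]$, and Lemma 3.4 gives $L\subseteq U'$. Finally, $2^nM_{j+1}\le(2^nM_j)^\gamma$ for all $j$, so

$$M_{s+1}\le(2^{n+1}m)^{\gamma^{s+1}}\le(2m)^{2^{O(n)}}.\qquad\square$$

*Remark* These samples are computable from a description of $L$. By Angluin's criterion [1], the nonempty $n$-simple SBEMLs over $\Sigma$ are therefore learnable from positive examples, for each $n$.

For the lower bounds, we construct $n$-simple sets which omit exactly one element of $L$. Every element which can be omitted in this way must belong to every $n$-representative sample.

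For linearly independent $a,b\in\mathcal N^k$, let $\langle a,b\rangle=Q(0,\{a,b\})$. Let $\langle a,b\rangle^\circ$ be the set of $\alpha a+\beta b$ with integers $\alpha,\beta\ge1$.

**Definition** $L$ is *reduced to $(a,b)$ by $r$ sets* if $\langle a,b\rangle\subseteq L$ and some $r$-simple set contains $L-\langle a,b\rangle$ and is disjoint from $\langle a,b\rangle^\circ$.

The next lemma performs one step of a continued fraction, with a large partial quotient, at the cost of one simple set.

**Lemma 4.2** *Let $L$ be reduced to $(a,b)$ by $r$ sets, and let $M$ be a positive integer. Suppose that either*

1. *$M$ divides every coordinate of $a$, or*
2. *some unit vector $e$ outside the plane spanned by $a$ and $b$ satisfies $a-Me\in\mathcal N^k$.*

*Then $L$ is reduced to $(b,a+Mb)$ by $r+1$ sets.*

*Proof.* In case 1, let $F=Q(0,\{a/M,\ a/M+b\})$. In case 2, let $F=Q(0,\{e,\ b+e,\ a-Me\})$. In both cases $F$ is simple, and we have respectively

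$$\alpha a+\beta b=(M\alpha-\beta)(a/M)+\beta(a/M+b),$$

$$\alpha a+\beta b=(M\alpha-\beta)e+\beta(b+e)+\alpha(a-Me).$$

So for $\alpha,\beta\in\mathcal N$, the point $\alpha a+\beta b$ lies in $F$ if and only if $\beta\le M\alpha$.

The same point equals $(\beta-M\alpha)b+\alpha(a+Mb)$. Hence $F$ contains $\langle a,b\rangle-\langle b,a+Mb\rangle$, while $\langle b,a+Mb\rangle^\circ$ is contained in $\langle a,b\rangle^\circ$ and disjoint from $F$. Add $F$ to the given $r$ sets. $\square$

**Lemma 4.3** *Let $L$ be reduced to $(a,b)$ by $r$ sets, and let $w=a+b$. Let $e$ be a unit vector not parallel to $w$, and let $h\ge2$ be the corresponding coordinate of $w$. If $j\ge1$ and $1\le t\le h^j$, then there is an $(r+j+4)$-simple set $U$ with $L-U=\{tw\}$.*

*Proof.* To the given $r$ sets, add

$$\{0\},\qquad Q(a,\{a,w\}),\qquad Q(b,\{b,w\}),\qquad Q((t+1)w,\{w\}).$$

The elements of $L$ which remain uncovered are exactly $w,2w,\dots,tw$.

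For integers $s\ge1$ and $0\le\ell\le sh$, the vector $sw-\ell e$ lies in $\mathcal N^k$, and $Q(sw-\ell e,\{e,e+w\})$ is simple. Since

$$s'w=(sw-\ell e)+(\ell+s-s')e+(s'-s)(e+w),$$

this set contains $s'w$ if and only if $s\le s'\le s+\ell$.

Divide $\{1,\dots,t-1\}$ into its nonempty intersections with the intervals $[h^i,h^{i+1})$, where $0\le i<j$. Each intersection has the form $\{s,\dots,s+\ell\}$ with $s=h^i$ and $\ell\le sh$. So at most $j$ further sets cover $w,\dots,(t-1)w$ and avoid $tw$. $\square$

Let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers.

**Theorem 4.4** *Let $L=Q(0,\{me_1,\dots,me_k\})$. The number of elements in any $n$-representative sample of $L$ is at least*

1. *$2^n$, if $k=1$,*
2. *$(2^jm)^{j^2}$ with $j=\lfloor n/4\rfloor-1$, if $k=2$ and $n\ge8$,*
3. *$(2m)^{F_{n-8}}$, if $k\ge3$ and $n\ge9$.*

*Proof.* (1) This is the standard extremal example for Theorem 3.1. For $0\le t<2^n$, consider the $n$ disjoint simple sets

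$$\{mx\mid x\in\mathcal N,\ x\equiv t+2^i \pmod{2^{i+1}}\},\qquad0\le i<n.$$

They omit from $L$ exactly the elements $mx$ with $x\equiv t\pmod{2^n}$. A sample must contain such an element for each $t$.

(2) Let $M=2^jm$. Take the sets $Q(2^ime_1,\{2^{i+1}me_1,e_2\})$ for $0\le i<j$, and their images under the exchange of coordinates. These $2j$ sets reduce $L$ to $(w_0,w_1)=(Me_1,Me_2)$.

Define $w_{i+1}=w_{i-1}+Mw_i$. Every coordinate of every $w_i$ is divisible by $M$. By $j$ applications of case 1 of Lemma 4.2, $L$ is reduced to $(w_j,w_{j+1})$ by $3j$ sets.

The second coordinate of $w_j+w_{j+1}$ is at least $M^{j+1}$. Apply Lemma 4.3 with $e=e_2$. Since $4j+4\le n$, there are at least $M^{j^2}$ elements of $L$ each of which is the only element omitted by some $n$-simple set.

(3) First let $k=3$. The simple sets

$$Q(e_2,\{e_1,e_2,e_2+e_3\}),\qquad Q(e_3,\{e_1,e_3,e_2+e_3\}),\qquad Q(0,\{e_1,e_1+e_2+e_3\})$$

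consist of the points with $x_2>x_3$, with $x_3>x_2$, and with $x_1\ge x_2=x_3$, respectively. They reduce $L$ to $(w_0,w_1)$, where $w_0=(0,m,m)$ and $w_1=(m,m,m)$.

Let $h_i$ denote the third coordinate of $w_i$, and define $w_{i+1}=w_{i-1}+h_{i-1}w_i$. All $w_i$ lie in the plane $x_2=x_3$, which does not contain $e_3$. So case 2 of Lemma 4.2 applies at every step, with $e=e_3$ and $M=h_{i-1}$. After $n-8$ steps, $L$ is reduced to $(w_{n-8},w_{n-7})$ by $n-5$ sets.

We have $h_{i+1}=h_{i-1}(1+h_i)$. Hence $h_2,h_3\ge2m$, and by induction $h_{i+1}\ge(2m)^{F_i}$ for $i\ge1$. Lemma 4.3 with $e=e_3$ and $j=1$ now gives the bound.

For $k>3$, add the periods $e_4,\dots,e_k$ to every component. The omitted parts of $L$ for different $t$ are nonempty and pairwise disjoint, and a sample must meet each of them. $\square$

Since $L[N]$ has at most $(N+1)^k$ elements, Theorems 4.1 and 4.4 determine both the number and the length of the examples.

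**Theorem 4.5** *Fix $k\ge2$, and let $n$ be large. In the worst case over SBEMLs of norm at most $m$, the number of strings and the maximum length of strings required in an $n$-representative sample are both*

$$(2^nm)^{\Theta(n^2)}\quad\text{if }k=2,\qquad\qquad(2m)^{2^{\Theta(n)}}\quad\text{if }k\ge3.$$

The case $L=\mathcal N^k$ of the two proofs gives the extension of Theorem 3.1.

**Corollary 4.6** *Let $g_k(n)$ be the least $N$ such that any $n$ simple sets which cover all points of $\mathcal N^k$ of length less than $N$ cover $\mathcal N^k$. Then*

$$g_1(n)=2^n,\qquad g_2(n)=2^{\Theta(n^3)},\qquad g_k(n)=2^{2^{\Theta(n)}}\quad(k\ge3).$$

*The same estimates hold for the least cardinality of an $n$-representative sample of $a_1^*\cdots a_k^*$.*

## 5 Short Samples for Semi-simple Sets

The components used in Section 4 for $k\ge2$ overlap. In this section, we show that overlaps are necessary for such growth. We use generating functions, as is customary for disjoint covers by residue classes.

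**Theorem 5.1** *Let $L\subseteq\mathcal N^k$ be a disjoint union of simple sets, and let $S$ be the sum of the lengths of all their constants and periods. Let $U\subseteq L$ be a disjoint union of at most $n$ simple sets. If $U$ contains $L[2^{n(k+1)}S]$, then $U=L$.*

*Proof.* Let $\ell_1\le\cdots\le\ell_s$ be the lengths of the constants and periods of $U$, so that $s\le n(k+1)$. Put $S_j=S+\ell_1+\cdots+\ell_j$. Let $j\ge0$ be least such that $j=s$ or $\ell_{j+1}>S_j$. Then $S_j\le2^jS$.

Delete the vectors of index greater than $j$, removing a whole component when its constant is deleted. This leaves a semi-simple set $U'\subseteq U$ with $U'[S_j]=U[S_j]=L[S_j]$.

For a simple set,

$$\sum_{x\in Q(c,P)}z^{|x|}=\frac{z^{|c|}}{\prod_{u\in P}(1-z^{|u|})}.$$

By disjointness, $f(z)=\sum_{x\in L-U'}z^{|x|}$ is the sum of these fractions for $L$ minus their sum for $U'$. Multiply $f$ by the product of all the denominators. The result is a polynomial of degree at most $S_j$. It is divisible by $z^{S_j+1}$, because $f$ is. Hence $f=0$ and $U'=L$. $\square$

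**Corollary 5.2** *For each fixed $k$, $2^{\Theta(n)}$ positive examples are necessary and sufficient to determine $a_1^*\cdots a_k^*$ among the disjoint unions of at most $n$ simple sets.*

*Proof.* For sufficiency, apply Theorem 5.1 with $S=k$. For necessity, take the disjoint sets in part 1 of the proof of Theorem 4.4 with $m=1$, and add the periods $e_2,\dots,e_k$. $\square$

## 6 Learning $n$-simple SBEMLs with a Teacher

In this section, the learner chooses its own questions. We show that this does not avoid the lower bounds.

A *teacher* for $L$ answers questions of the form "$L\subseteq H$?", where $H$ is any SBEML over $\Sigma$, presented by an EMG. With each answer no, it gives an element of $L-H$. This is the first of the two conditions on the ideal teacher in [14].

A *learner for $n$-simple SBEMLs* is a deterministic procedure which knows $n$ and $k$. For every $n$-simple $L$ and every teacher for $L$, it must halt with a grammar generating $L$.

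**Theorem 6.1** *For any learner for $n$-simple SBEMLs and any teacher for $a_1^*\cdots a_k^*$, the examples which the learner receives form an $n$-representative sample of $a_1^*\cdots a_k^*$.*

*Proof.* Suppose that an $n$-simple set $U\ne\mathcal N^k$ contains all the examples. Each answer yes concerns $H=\mathcal N^k$, so it is also correct for $U$. Each answer no comes with an element of $U-H$, so it is also correct for $U$. The same dialogue therefore occurs with some teacher for $U$, and the learner's output is then wrong. $\square$

The learner $IDM$ of Figure 1 attains this bound, apart from constants in the exponents.

> **Procedure $IDM$**
>
> **Input:** $n$, and a teacher for an $n$-simple SBEML $L$.
>
> **Output:** An EMG for $L$.
>
> **For each** $m\ge1$ **do**
>
> 1. $N:=N_k(n,m)$.
> 2. For each $x\in\mathcal N^k[N]$ not yet tested, ask whether $L\subseteq\mathcal N^k-\{x\}$. The answer is no exactly when $x\in L$.
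> 3. Let $H$ be the union of all simple sets $Q$ whose constant and periods have length at most $m$ and which satisfy $Q[N]\subseteq L$.
> 4. Ask whether $L\subseteq H$. If the answer is yes, output an EMG for $H$ and halt.

Figure 1: The learner $IDM$

**Theorem 6.2** *Given any teacher for an $n$-simple SBEML $L$ of norm $m$, $IDM$ outputs a grammar for $L$ after at most $(N_k(n,m)+1)^k+m$ questions.*

*Proof.* Since $L$ is $n$-simple, Theorem 4.1 shows that every $Q$ chosen in step 3 is contained in $L$. So $H\subseteq L$ at every stage, and any output is correct. If stage $m$ is reached, then $H=L$ by the definition of the norm. $\square$

**Corollary 6.3** *For fixed $k$ and $m$, the optimal worst-case number of questions which a learner for $n$-simple SBEMLs asks on targets of norm at most $m$ is $\Theta(2^n)$ if $k=1$, $2^{\Theta(n^3)}$ if $k=2$, and $2^{2^{\Theta(n)}}$ if $k\ge3$.*

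## 7 An Application to Simple Picture Languages

As in [14], we describe a polygon by a string in which the symbol $u_i$ denotes a unit line of the $i$th side. Consider the following three concepts, where all parameters are positive integers:

- squares, $u_1^xu_2^xu_3^xu_4^x$,
- rectangles, $u_1^xu_2^yu_3^xu_4^y$,
- L-shapes, $u_1^{x+z}u_2^yu_3^zu_4^vu_5^xu_6^{y+v}$.

Their Parikh sets are simple, with one, two and four periods respectively.

Let $Q(c,P)$ be simple with $r$ periods, and let $Q(c',P')\subseteq Q(c,P)$. Each $u\in P'$ is a nonnegative integer combination of $P$, because $c'+tu\in Q(c,P)$ for all $t\in\mathcal N$. Taking coefficients therefore identifies the simple subsets of $Q(c,P)$ with those of $\mathcal N^r$.

Suppose that a learner knows the unknown concept to be a mixture of at most $n$ simple concepts of squares. By Corollary 4.6, exactly $2^n$ well-chosen examples are needed to establish that it contains all squares. The corresponding number is $2^{\Theta(n^3)}$ for rectangles and $2^{2^{\Theta(n)}}$ for L-shapes. If the concepts in the mixture are known to be mutually exclusive, all three numbers are $2^{\Theta(n)}$ by Corollary 5.2.

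The mixed concept considered in [14], that of rectangles whose height is twice or three times their width, is $2$-simple. It thus belongs to a family which is learnable from positive examples.

## 8 Concluding Remarks

We have determined the order of growth of representative samples for mixtures of $n$ simple sets over every fixed alphabet. It changes twice, between one and two letters and between two and three, and both changes depend on overlaps between the components.

We have not determined the constants in the exponents. For three letters, our construction gives $\log_2g_3(n)\ge F_{n-8}$, and we do not know whether the golden ratio is the true rate of growth. We also do not know whether $g_k(n)$ remains bounded when $n$ is fixed and $k$ grows.

## Appendix: Proof of Theorem 4.1 for $k=2$

Let $L\subseteq\mathcal N^2$ be simple, with constant $c_0$ and with all vectors of its description of length at most $m$. Let $U$ be an $n$-simple set which does not contain $L$, and let $p$ be a shortest element of $L-U$. Put $D=(2^nm)^2$. We must show that

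$$|p|\le D^{O(n^2)}.$$

If $L$ has no period, this is trivial. If it has one, this follows from Lemma 3.3. So let $L=Q(c_0,\{a,b\})$ with $\det(a,b)>0$. We shall show that, unless $p$ is already short enough, it lies on a progression in $L$ whose period has length $D^{O(n)}$ and whose constant has length $D^{O(n^2)}$. Lemma 3.3 will then finish the proof.

For a nonzero vector $x$ with nonnegative real coordinates, define its *slope* by $\sigma(x)=x_2/|x|$. For two such vectors,

$$\sigma(v)-\sigma(u)=\frac{\det(u,v)}{|u|\,|v|}.\tag{1}$$

We also use the inequality $|\det(u,v)|\le|u||v|$, which holds for all real vectors. Let $J=[\sigma(a),\sigma(b)]$.

Call a component of $U$ *relevant* if it has the form $Q(c,\{u,v\})$ with

$$0<\det(u,v)\le D\qquad\text{and}\qquad p\in c+\mathcal Zu+\mathcal Zv.$$

Its *interval* is $[\sigma(u),\sigma(v)]$. By (1), if this interval has width at least $\eta$, then

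$$|u|,\ |v|\le D/\eta.\tag{2}$$

**Claim 1** *Let $y\in L$. If all elements of $B(y)=\{y+t_1a+t_2b\mid t_1,t_2\in\mathcal N,\ t_1,t_2<2^n\}$ are shorter than $p$, then $B(y)$ meets a relevant component.*

By the choice of $p$, we have $B(y)\subseteq U$. Lemma 3.2 gives a component $Q(c,P)$ which meets $B(y)$, with $p\in c+\mathcal ZP$ and $t_1a,t_2b\in\mathcal ZP$ for some $1\le t_1,t_2\le2^n$. So $P$ has two elements, and their determinant divides $t_1t_2\det(a,b)\le D$. This proves Claim 1.

The next claim says that the gaps between wide intervals are almost as wide as the intervals. It is the step which is special to the plane.

**Claim 2** *Let $0<\eta\le1$, and consider any family of relevant components whose intervals have width at least $\eta$. If these intervals do not cover $J$, then they are disjoint from some open subinterval of $J$ of width at least $\eta/(3D^2)$.*

The uncovered part of $J$ is relatively open. Take a maximal interval in it, of width $g>0$.

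Suppose first that it lies between two intervals $[\sigma(u),\sigma(v)]$ and $[\sigma(u'),\sigma(v')]$ of the family, with $g=\sigma(u')-\sigma(v)$. Let their widths be $A$ and $A'$. When (1) is substituted in the following cross-ratio, the lengths of the four vectors cancel:

$$\frac{g\,(A+g+A')}{AA'}=\frac{\det(v,u')\det(u,v')}{\det(u,v)\det(u',v')}\ge\frac1{D^2}.$$

If $g\ge\min(A,A')$, we are done. Otherwise $A+g+A'\le3\max(A,A')$, and so $g\ge\min(A,A')/(3D^2)$.

Suppose next that one end is an end of $J$ and the other is an end $\sigma(u')$ of an interval of the family. By (1) and (2), $g\ge1/(m|u'|)\ge\eta/(mD)$. Finally, if both ends are ends of $J$, then $g\ge1/m^2$. Since $m^2\le D$, Claim 2 follows.

We now choose a scale for the widths and a scale for the constants. Put

$$\Gamma=3(2n+1)D^2,\qquad G=5\Gamma^{n+1}.$$

There are at most $n$ relevant components. So for some $j$ with $0\le j\le n$, none has an interval whose width lies in $[\Gamma^{-j-1},\Gamma^{-j})$. Put $\eta=\Gamma^{-j}$ and $\varepsilon=\eta/\Gamma$. Call a relevant component *wide* if its interval has width at least $\eta$. The other relevant components have intervals of width less than $\varepsilon$. Note that $\varepsilon\ge5/G$ and $D/\eta\le G$.

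Similarly, one of the $n+1$ numbers $\rho=3\cdot2^nm\,(2G)^i$ with $0\le i\le n$ has the property that no constant of $U$ has length in $(\rho,2G\rho]$. Fix such a $\rho$, and call a component *near* if its constant has length at most $\rho$.

We have $G\le D^{O(n)}$ and $2G\rho\le D^{O(n^2)}$. So we may assume that $|p|>2G\rho$.

**Claim 3** *The intervals of the relevant components which are both wide and near cover $J$.*

Suppose not. By Claim 2, they avoid an open subinterval of $J$ of width at least $\eta/(3D^2)=(2n+1)\varepsilon$. Remove from it the intervals of the relevant components which are not wide. At most $n+1$ open intervals remain, with total width at least $(n+1)\varepsilon$. Let $\theta$ be the midpoint of a widest one. Then $\theta$ is at distance at least $\varepsilon/2$ from the interval of every near relevant component.

Let $z$ be the nonnegative real vector with $|z|=G\rho$ and $\sigma(z)=\theta$. Since $\theta\in J$, we have $z=\xi_1a+\xi_2b$ with $\xi_1,\xi_2\ge0$. Put $y=c_0+\lfloor\xi_1\rfloor a+\lfloor\xi_2\rfloor b$. Every $x\in B(y)$ satisfies

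$$|x-z|\le m+2\cdot2^nm\le\rho,$$

and hence $|x|\le2G\rho<|p|$.

By Claim 1, some $x\in B(y)$ lies in a relevant component $Q(c,\{u,v\})$. Since $|c|\le|x|\le2G\rho$, this component is near. The vector $z'=x-c$ satisfies $|z'-z|\le2\rho$, so it is nonzero. It is a nonnegative combination of $u$ and $v$, so $\sigma(z')$ lies in the interval of the component. But by (1),

$$|\sigma(z')-\theta|=\frac{|\det(z',z-z')|}{|z'|\,|z|}\le\frac{2\rho}{G\rho}<\frac\varepsilon2.$$

This contradiction proves Claim 3.

We can now find the progression through $p$. Let $q=p-c_0$. Then $q\ne0$ and $\sigma(q)\in J$. By Claim 3, $\sigma(q)$ lies in the interval of a relevant component $Q(c,\{u,v\})$ which is wide and near. By (2), $|u|,|v|\le G$.

The coefficients of $p$ in this component are integers, and one of them is negative. After exchanging the two coordinates if necessary, we may suppose that it is the coefficient of $v$. This means that $\det(u,p-c)<0$. Therefore

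$$0\le\det(u,q)<\det(u,c-c_0)\le2\rho|u|,$$

and by (1), $0\le\sigma(q)-\sigma(u)\le2\rho/|q|$.

Let $f$ be whichever of $u$ and $a$ has the greater slope. Then $\sigma(f)\in J$, $|f|\le G$, and $0\le\sigma(q)-\sigma(f)\le2\rho/|q|$. By (1) again,

$$0\le\det(f,q)\le2\rho G.$$

Put $w=\det(a,b)\,f$, so that $|w|\le m^2G$. We have $w=\alpha_1a+\alpha_2b$, where $\alpha_1=\det(f,b)$ and $\alpha_2=\det(a,f)$ are nonnegative integers, not both zero. Write $q=\beta_1a+\beta_2b$ with $\beta_1,\beta_2\in\mathcal N$. Then

$$\alpha_1\beta_2-\alpha_2\beta_1=\frac{\det(w,q)}{\det(a,b)}=\det(f,q).$$

Subtract $(\alpha_1,\alpha_2)$ from $(\beta_1,\beta_2)$ as often as possible within $\mathcal N^2$, and let $(r_1,r_2)$ be the remainder. Then $|\alpha_1r_2-\alpha_2r_1|\le2\rho G$, and $r_i<\alpha_i$ for some $i$. If $r_1<\alpha_1$, it follows that $r_2\le\alpha_2+2\rho G$, and the other case is symmetric. Hence $x=c_0+r_1a+r_2b$ satisfies

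$$|x|\le m+|w|+2\rho Gm\le D^{O(n^2)}.$$

The progression $Q(x,\{w\})$ is contained in $L$ and contains $p$, so $p$ is its shortest element outside $U$. Apply Lemma 3.3 with $W=2^n|w|\le D^{O(n)}$. We obtain

$$|p|<(|x|+W)(W+3)^n\le D^{O(n^2)},$$

as required. $\square$
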